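# Beating a Fixed Bet: A Short Proof of Power One for Anytime-Valid Stochastic Dominance Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does betting against a false claim of stochastic dominance make one exponentially rich? Arnold, Choe, Scarsini and Tsetlin (2026) proved that it does, for plug-in Kelly bets mixed over thresholds by any predictable rule that keeps enough mass where the claim fails. Their proof establishes convergence of the bets, and handles separately the thresholds where the bets are clipped or unstable. We give a half-page proof of the same theorem that has no case analysis and does not use convergence of the bets. The plug-in bet maximizes past log-wealth, so by the Glivenko–Cantelli theorem its expected growth is, up to a uniformly vanishing error, at least that of any fixed bet. A single comparison then gives the theorem, with a growth rate of the optimal order. The same comparison also proves their theorem for higher-order dominance.

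## 1 Introduction

*Stochastic dominance (SD)* orders random variables by their distribution functions: $X$ dominates $Y$ in the first order if $F_X\le F_Y$. Given a stream of paired observations, Arnold, Choe, Scarsini and Tsetlin (2026, ACST) test

$$
\mathcal H_0:\ F_X(z)\le F_Y(z)\ \text{ for all } z \qquad\text{vs.}\qquad \mathcal H_1:\ F_X(z)>F_Y(z)\ \text{ for some } z
$$

by betting. In each round, a skeptic spreads her wealth over the thresholds $z$ and stakes an estimate of the *growth-rate optimal (GRO)* fraction at each one. The main result of ACST, their Theorem 2, says that her wealth grows exponentially if a fixed share of it is eventually placed where $F_X-F_Y>\varepsilon$.

The difficulty is that the rest of the wealth may be placed anywhere, in a data-dependent way, so losses must be controlled at all thresholds at once. The estimated fraction is a ratio of empirical frequencies, and it need not converge uniformly. We avoid this problem by using only one property of the estimate: it maximizes the empirical growth rate. That rate is *linear* in the frequencies, so it does converge uniformly. The resulting proof is

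- **(a) Short:** its core is one chain of inequalities, valid at every threshold;
- **(b) Elementary:** its only limit theorems are the Glivenko–Cantelli theorem on the line and the strong law for bounded martingale differences, both of which ACST also use;
- **(c) Of full strength:** the e-process and the assumptions are unchanged, and the lower bound on the growth rate is explicit.

*Outline.* Section 2 fixes notation and reviews earlier arguments. Section 3 states and proves the theorem, and Section 4 concludes. Supplement A treats higher-order SD and is not needed for the main proof.

## 2 Background and related work

### 2.1 Notation and background on e-processes

Under every measure considered, $(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. copies of a pair $(X,Y)$ whose coordinates take values in $\mathcal Z\subseteq\mathbb R$. The two coordinates may be dependent and may have atoms. We write $\mathcal F_t$ for the $\sigma$-algebra generated by the first $t$ pairs. A sequence $(\psi_t)$ of random probability measures on $\mathcal Z$ is *predictable* if $\psi_t(A)$ is $\mathcal F_{t-1}$-measurable for each Borel set $A$.

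An *e-process* for $\mathcal H_0$ is a nonnegative adapted process whose expectation at any stopping time is at most one under each $\mathbb P\in\mathcal H_0$. By optional stopping, this holds for a process that starts at one and is a nonnegative supermartingale under each such $\mathbb P$. The level-$\alpha$ test based on an e-process $(E_t)$ rejects at time $\tau_\alpha=\inf\{t:E_t\ge1/\alpha\}$. The e-process is *powerful* against $\mathbb Q$ if $\mathbb Q(\tau_\alpha<\infty)=1$ for all $\alpha\in(0,1)$.

### 2.2 Preliminaries on laws of large numbers

We use two textbook results. For the first, see van der Vaart (1998, Theorem 19.1), and for the second, Hall and Heyde (1980, Theorem 2.18).

**Lemma 1** (Glivenko–Cantelli). *Almost surely, the empirical distribution functions of an i.i.d. sequence of real random variables converge uniformly to the true distribution function.*

**Lemma 2** (Martingale strong law). *If $(\xi_t)$ is adapted and bounded by a constant, then $t^{-1}\sum_{\ell=1}^t(\xi_\ell-\mathbb E[\xi_\ell\mid\mathcal F_{\ell-1}])\to0$ almost surely.*

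### 2.3 Related work on the growth of plug-in bets

The only earlier proof of the theorem that we know is in ACST (Supplement A.2, version of July 31, 2026). It uses Jensen's inequality and Lemma 2 to reduce the problem to the expected growth at single thresholds, and we keep this reduction. Most of that proof is then spent on two claims. On the set where dominance fails by more than $\varepsilon$, it shows that the bets converge uniformly, expresses the optimal growth through a Kullback–Leibler divergence, minimizes this expression, and carries out a second optimization for clipped bets. The remaining thresholds are split into three classes, one of which needs another convergence argument. Display (4) below replaces both claims.

The device behind (4) is classical: an empirical optimizer loses at most twice the uniform deviation between the empirical and true objectives. It is due to Vapnik and Chervonenkis; see Devroye et al. (1996, Lemma 8.2), and Rokhlin (2020) for its use with portfolios. Bounding the optimal growth from below by that of a small fixed bet is also standard, and ACST do so in their higher-order proof.

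Maximizing past log-wealth, the empirical version of Kelly's (1956) rule, was studied by Morvai (1992) for portfolios and by Waudby-Smith and Ramdas (2024) for sequential inference. Shekhar and Ramdas (2024) prove consistency of betting tests whose payoffs are chosen by empirical risk minimization. Pandeva et al. (2024) derive power one from an assumed lower bound on conditional log-growth, and Flynn et al. (2027) study the growth rates of Bayesian plug-in bets. We use none of these results. Our contribution is the observation that the classical inequality, applied threshold by threshold, is all that arbitrary predictable mixtures require.

## 3 Power one via comparison with a fixed bet

### 3.1 The predictably mixed GRO e-process

We recall the construction of ACST. At threshold $z$, the outcome of round $t$ is

$$
D_t(z)=\mathbf 1(X_t\le z)-\mathbf 1(Y_t\le z)\in\{-1,0,1\},
$$

which has mean $F_X(z)-F_Y(z)$. Under $\mathbb Q$, it equals $1$ with probability $p(z)=\mathbb Q(X\le z<Y)$ and $-1$ with probability $q(z)=\mathbb Q(Y\le z<X)$. Let $\hat p_t(z)$ and $\hat q_t(z)$ be the corresponding relative frequencies in the first $t-1$ rounds, with $\hat p_1=\hat q_1=0$. For a fixed $c\in(0,1)$, the *plug-in GRO bet* is

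$$
\hat\lambda_t(z)=(1-c)\wedge\left(\frac{\hat p_t(z)-\hat q_t(z)}{\hat p_t(z)+\hat q_t(z)}\right)_+,\qquad 0/0:=0.
$$

Given predictable mixtures $(\psi_t)$, the skeptic's wealth is

$$
E_t=\prod_{\ell=1}^tS_\ell,\qquad S_t=\int\big(1+\hat\lambda_t(z)D_t(z)\big)\,\mathrm d\psi_t(z)\in[c,2]. \tag{1}
$$

Under the null, $\mathbb E[S_t\mid\mathcal F_{t-1}]=1+\int\hat\lambda_t\,(F_X-F_Y)\,\mathrm d\psi_t\le1$. Hence $(E_t)$ is a nonnegative supermartingale with $E_0=1$, and so an e-process for $\mathcal H_0$.

### 3.2 The power-one guarantee

The following is Theorem 2 of ACST, with an explicit constant added.

**Theorem 1** (Exponential growth under predictable mixtures). *Let $\mathbb Q\in\mathcal H_1$ and let $(\psi_t)$ be predictable. Suppose that, for some $\varepsilon,\delta>0$ and $N_0\in\mathbb N$, the violation set $V=\{z:\mathbb Q(X\le z)-\mathbb Q(Y\le z)>\varepsilon\}$ satisfies*

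$$
\psi_t(V)>\delta\quad\text{for all }t\ge N_0. \tag{2}
$$

*Then, with $b=\min\{\varepsilon/2,\,1-c\}$,*

$$
\liminf_{t\to\infty}\frac{\log E_t}{t}\ \ge\ \frac{\delta b\varepsilon}{2}\ >\ 0\qquad\mathbb Q\text{-almost surely}. \tag{3}
$$

*In particular, the e-process $(E_t)$ is powerful against $\mathbb Q$.*

*Proof.* For $\lambda\in[0,1-c]$, let

$$
g(\lambda,z)=\mathbb E_{\mathbb Q}\log\big(1+\lambda D_1(z)\big)=p(z)\log(1+\lambda)+q(z)\log(1-\lambda),
$$

and let $\hat g_t(\lambda,z)$ be the last expression with $\hat p_t,\hat q_t$ in place of $p,q$. We make three observations.

(i) *The bet $\hat\lambda_t(z)$ maximizes $\hat g_t(\cdot,z)$ on $[0,1-c]$.* Indeed, $\partial_\lambda\hat g_t=[\hat p_t-\hat q_t-\lambda(\hat p_t+\hat q_t)]/(1-\lambda^2)$. On this interval, the derivative is nonnegative to the left of $\hat\lambda_t(z)$ and nonpositive to its right.

(ii) *Almost surely, $\Delta_t:=\sup_{\lambda,z}|\hat g_t(\lambda,z)-g(\lambda,z)|\to0$.* Indeed, $p=F_X-F_{\max(X,Y)}$ and $q=F_Y-F_{\max(X,Y)}$, and likewise for the empirical versions. So $\hat p_t\to p$ and $\hat q_t\to q$ uniformly by Lemma 1, while $\log(1\pm\lambda)$ is bounded on $[0,1-c]$.

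(iii) *For $z\in V$, we have $g(b,z)\ge b\varepsilon-b^2\ge b\varepsilon/2$.* This follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. That bound applies because $z\in V$ forces $\varepsilon<1$, and hence $b<1/2$.

Now compare $\hat\lambda_t(z)$ with the fixed bet $b\mathbf 1_V(z)$. Since $g(0,z)=0$, we have for every $z$

$$
\begin{aligned}
g(\hat\lambda_t(z),z)&\ \ge\ \hat g_t(\hat\lambda_t(z),z)-\Delta_t\ \ge\ \hat g_t(b\mathbf 1_V(z),z)-\Delta_t\\
&\ \ge\ g(b\mathbf 1_V(z),z)-2\Delta_t\ \ge\ \tfrac{b\varepsilon}{2}\mathbf 1_V(z)-2\Delta_t .
\end{aligned} \tag{4}
$$

The bets and mixtures are predictable, and $(X_t,Y_t)$ is independent of $\mathcal F_{t-1}$. Jensen's inequality and Fubini's theorem therefore give

$$
\mathbb E_{\mathbb Q}[\log S_t\mid\mathcal F_{t-1}]\ \ge\ \int g(\hat\lambda_t(z),z)\,\mathrm d\psi_t(z)\ \ge\ \tfrac{b\varepsilon}{2}\psi_t(V)-2\Delta_t . \tag{5}
$$

By (2) and (ii), the right side almost surely has limit inferior at least $\delta b\varepsilon/2$. Lemma 2, applied to the bounded variables $\log S_t$, yields (3). Thus $E_t\to\infty$ almost surely, and every $\tau_\alpha$ is finite. ∎

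*Remark 1* (A weaker mass condition). Inequality (5) does not use (2). The proof thus gives exponential growth almost surely on the event $\liminf_t t^{-1}\sum_{\ell\le t}\psi_\ell(V)>0$. In particular, $N_0$ and $\delta$ may be random.

*Remark 2* (The order of the rate). For $c\le1/2$, the bound in (3) is $\delta\varepsilon^2/4$, whereas the constant produced by the proof in ACST is $O(\delta\varepsilon^3)$. The order $\delta\varepsilon^2$ cannot be improved. For $\varepsilon,\delta<1/2$, let $(X,Y)$ equal $(0,1)$ with probability $1/2+\varepsilon$ and $(1,0)$ otherwise. Let $\psi_t$ put mass $2\delta$ at $0$ and the rest at $1$. Then (2) holds, $\hat\lambda_t(0)\to(1-c)\wedge2\varepsilon$, and

$$
\mathbb E_{\mathbb Q}[\log S_t\mid\mathcal F_{t-1}]\le\mathbb E_{\mathbb Q}[S_t-1\mid\mathcal F_{t-1}]=4\delta\varepsilon\hat\lambda_t(0).
$$

By Lemma 2, the growth rate is at most $8\delta\varepsilon^2$.

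The next example shows why a uniform law of large numbers enters the proof.

**Example 1** (Pointwise convergence is not enough). Replace the half-lines $(-\infty,z]$ by arbitrary Borel sets, and take $X\sim\mathsf{Unif}[0,1]$ and $Y\sim\mathsf{Unif}[2,3]$. In round $t\ge2$, split the wealth equally between $[0,1]$ and

$$
\{X_1,\dots,X_{t-1}\}\cup\big([2,3]\setminus\{Y_1,\dots,Y_{t-1}\}\big).
$$

Both sets had outcome $1$ in every past round, so both receive the bet $1-c$. Almost surely, the first now wins and the second loses, so $S_t=1$. The wealth never grows, although half of it is placed on a sure win.

### 3.3 Higher-order SD and integral stochastic orders

For higher-order SD, ACST replace indicators by utility functions, and plug-in bets by *universal portfolio (UP)* bets (Cover, 1991). They prove the corresponding power result, their Theorem 4, through VC-subgraph classes, curvature bounds and uniform posterior concentration. Comparison (4) applies here as well, because a UP bet maximizes the empirical growth rate up to a vanishing error. Supplement A gives the details for any family of nondecreasing utilities with values in $[-1,0]$ and any prior of full support.

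## 4 Discussion

Where $p(z)+q(z)$ is small, the optimal bet is hard to estimate, but all bets have nearly the same growth rate. An argument through convergence of the bets must isolate these thresholds, whereas a comparison of growth rates does not need to. Clipping needs no separate treatment either, since it only sets the interval over which the empirical growth rate is maximized. As in ACST, the mass condition (2) remains a hypothesis, to be checked for each weighting scheme.

# Appendix

## A Power one for higher-order SD

### A.1 The UP e-process and its guarantee

Let $u_z:\mathcal Z\to[-1,0]$ be nondecreasing functions, indexed by $z$ in a measurable space, such that $(z,x)\mapsto u_z(x)$ is measurable. The predictable mixtures $\psi_t$ now live on this index space, and

$$
D_t(z)=u_z(Y_t)-u_z(X_t)\in[-1,1].
$$

Let $\pi$ be a probability measure whose support is $[0,1-c]$. The UP bet is

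$$
\lambda_t^{\mathsf{UP}}(z)=\frac{\int\lambda\,W_{t-1}(\lambda,z)\,\mathrm d\pi(\lambda)}{\int W_{t-1}(\lambda,z)\,\mathrm d\pi(\lambda)},\qquad W_n(\lambda,z)=\prod_{\ell=1}^n\big(1+\lambda D_\ell(z)\big).
$$

Define $E_t$ by (1) with these outcomes and bets. As in Section 3.1, it is an e-process for the null that $\mathbb E[D_1(z)]\le0$ for all $z$.

**Theorem 2** (Exponential growth with UP bets). *If (2) holds for $V=\{z:\mathbb E_{\mathbb Q}[D_1(z)]>\varepsilon\}$, then so does (3). In particular, $(E_t)$ is powerful against $\mathbb Q$.*

For $k$-th order SD with $k\ge2$ and $\mathcal Z\subseteq[a,\infty)$, take $u_z(x)=-[(z-x)_+/(z-a)]^{k-1}$ for $z>a$, and $u_a=0$. This gives Theorem 4 of ACST, which assumes more of the prior, namely a density bounded away from zero and infinity. Taking $u_z(x)=-e^{-zx}$ for $x,z\ge0$ covers the Laplace transform order.

### A.2 Proof of Theorem 2

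For $t\ge2$ and $\lambda\in[0,1-c]$, put

$$
g(\lambda,z)=\mathbb E_{\mathbb Q}\log\big(1+\lambda D_1(z)\big),\qquad \hat g_t(\lambda,z)=\frac{\log W_{t-1}(\lambda,z)}{t-1},
$$

and define $\Delta_t$ as before. The next two lemmas take the place of observations (i) and (ii).

**Lemma 3** (UP bets are approximate maximizers). *For each $\lambda_0\in[0,1-c]$, there are deterministic $\eta_t(\lambda_0)\to0$ such that $\hat g_t(\lambda_t^{\mathsf{UP}}(z),z)\ge\hat g_t(\lambda_0,z)-\eta_t(\lambda_0)$ for all $z$ and all $t\ge2$.*

*Proof.* Write $W=W_{t-1}(\cdot,z)$. Since $\log W$ is concave, $1/W$ is convex. The probability measure proportional to $W\,\mathrm d\pi$ has mean $\lambda_t^{\mathsf{UP}}(z)$, so Jensen's inequality gives $1/W(\lambda_t^{\mathsf{UP}}(z))\le1/\int W\,\mathrm d\pi$.

As is usual for universal portfolios, we restrict this integral to a neighborhood of $\lambda_0$. For $r>0$, let $\pi_r=\pi([\lambda_0-r,\lambda_0+r])>0$. Since $\hat g_t(\cdot,z)$ is $(1/c)$-Lipschitz,

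$$
W(\lambda_t^{\mathsf{UP}}(z))\ \ge\ \int W\,\mathrm d\pi\ \ge\ \pi_r\,e^{-(t-1)r/c}\,W(\lambda_0).
$$

The claim follows with $\eta_t(\lambda_0)=\inf_{r>0}\{r/c+(t-1)^{-1}\log(1/\pi_r)\}$, which tends to zero. ∎

**Lemma 4** (Uniform convergence of growth rates). *Almost surely, $\Delta_t\to0$.*

*Proof.* The bivariate Glivenko–Cantelli theorem states that the empirical distribution functions of i.i.d. vectors in $\mathbb R^2$ almost surely converge uniformly to the true one (see Kiefer and Wolfowitz, 1958). Let $R_t$ be the supremum, over products of two intervals, of the absolute difference between their probability and their frequency among the first $t-1$ pairs. By inclusion–exclusion and monotone limits, $R_t$ is at most four times the uniform distance between the distribution functions. So $R_t\to0$ almost surely.

Fix $m\in\mathbb N$ and round $u_z$ down to a multiple of $1/m$. This changes the function $(x,y)\mapsto\log(1+\lambda[u_z(y)-u_z(x)])$ by at most $1/(mc)$. The new function is bounded in absolute value by $\log(1/c)$. Because $u_z$ is monotone, it is constant on each of at most $(m+1)^2$ disjoint products of intervals that cover $\mathcal Z^2$. Hence

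$$
\Delta_t\le\frac{2}{mc}+(m+1)^2\log(1/c)\,R_t .
$$

Let $t\to\infty$ and then $m\to\infty$. ∎

Observation (iii) used only that $|D_1(z)|\le1$ and that $\mathbb E_{\mathbb Q}[D_1(z)]>\varepsilon$ on $V$, so it still holds. By Lemma 3, displays (4) and (5) hold for the UP bets with the final error $2\Delta_t$ replaced by $2\Delta_t+\max\{\eta_t(0),\eta_t(b)\}$. This error tends to zero almost surely by Lemma 4, and Lemma 2 gives (3) as before. ∎
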